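\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithmic}
\usepackage[ruled]{algorithm}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\LARGE \bf An Optimal Stochastic Method for Distributed Optimization\\ under Restricted Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network of agents that minimize the average of $n$ smooth sample losses, where the average is restricted strongly convex but none of the functions needs to be convex. We show that the difficulty of this problem is measured by $K=\kappa(1+\nu/\mu)$, where $\mu$ is the restricted convexity parameter, $\kappa$ is the condition number, and $\nu$ bounds the negative curvature. A stochastic damped momentum method, called St-DaMo, converges linearly to the exact optimum without any bound on the gradient variance. It reaches accuracy $\epsilon$ with $O((n+\sqrt{nK})\ln\frac1\epsilon)$ sample gradients and, up to one logarithmic factor, $O(\sqrt{\chi K}\ln\frac1\epsilon)$ communication rounds, where $\chi$ is the condition number of the network. A pipelined variant removes that factor at the price of more computation. We also prove lower bounds for all randomized algorithms, including those that use Hessians. They match the round count, and they match the gradient count when $K$ exceeds a constant multiple of $n$.
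\end{abstract}

\section{Introduction}
When training data are spread over a network with no server, an optimization algorithm pays for the samples that it processes and for the rounds in which neighbors exchange messages. Both costs are well understood for strongly convex problems. With condition numbers $\kappa$ for the losses and $\chi$ for the network, the optimal number of rounds is of order $\sqrt{\chi\kappa}\ln\frac1\epsilon$ \cite{scaman,opapc}. Accelerated stochastic methods are given in \cite{adfs,lilinfang} for finite sums and in \cite{sunyuan} for noise of bounded variance, all with strongly convex local losses. The methods in \cite{mudag,cesar} require strong convexity only of the sum. Of these two, \cite{cesar} is stochastic and assumes convex samples.

Restricted strong convexity, also known as the restricted secant inequality, is a weaker condition that compares each point only with the optimum. Under this condition, Qiu, Zhu, Ou and Lu \cite{stsopro} prove that their stochastic second-order proximal method (St-SoPro) converges linearly to a neighborhood of the optimum. Their theorem assumes convex samples and uniformly bounded variance, and its bound needs at least of order $\kappa^2\chi$ rounds to halve the error. The primal-dual methods in \cite{yi,sarkar} dispense with convexity and admit multiple optima. They are not accelerated, and the stochastic method in \cite{sarkar} again converges linearly only to a neighborhood.

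Other guarantees follow by passing to larger function classes. Let $\mu$ be the restricted convexity parameter, let $\nu$ bound the negative curvature, and put $K=\kappa(1+\nu/\mu)$. The objective satisfies the Polyak-{\L}ojasiewicz (PL) inequality with condition number $O(K)$. For $n$ samples, \cite{bai} therefore gives $n+\sqrt nK$ sample gradients and $\sqrt\chi K$ rounds, up to logarithms. The objective is also strongly quasar-convex, so that on a single machine \cite{hinder} gives about $\sqrt K$ \emph{full} gradients, that is, $n\sqrt K$ sample gradients. Quasar-convex acceleration is further studied under a curvature bound in \cite{hermant} and over networks in \cite{kuruzov}.

This paper determines the complexity under restricted strong convexity itself. We develop a \emph{stochastic damped momentum} method (St-DaMo) for the problem of \cite{stsopro}. Its guarantee improves on \cite[Theorem~1]{stsopro} in that convexity and bounded variance are no longer assumed, the convergence is exact, and the rate is accelerated. Apart from logarithms, St-DaMo uses $n+\sqrt{nK}$ sample gradients and $\sqrt{\chi K}$ rounds, which replaces $K$ by $\sqrt K$ in both of the PL bounds. We then show that $\sqrt{nK}$ and $\sqrt{\chi K}$ cannot be improved, even with derivatives of every order. For convex samples with a strongly convex sum, these orders are known \cite{cesar}. At the other extreme $K\approx\kappa^2$, the order $n+\sqrt n\kappa$ is familiar from strongly monotone variational inequalities \cite{alacaoglu}. To our knowledge, the finite-sum guarantee for general $\nu$ under restricted strong convexity is new, as are the lower bounds with their dependence on $\nu$.

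Section~II states the problem and Section~III constructs St-DaMo. Sections~IV and~V give the upper and lower bounds, and Section~VI concludes. The theorems are proved in the Appendix.

\textbf{Notation:} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $B_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. A function is $M$-smooth if its gradient is $M$-Lipschitz. A bold letter $\mathbf u$ stacks local vectors $u_1,\dots,u_N$ with average $\bar u$, the vector $\mathbf u^\perp$ stacks the deviations $u_i-\bar u$, and $\|\mathbf u\|_N^2=\frac1N\sum_i\|u_i\|^2=\|\bar u\|^2+\|\mathbf u^\perp\|_N^2$.

\section{Problem Formulation}
The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, are the nodes of a connected undirected graph. Let $P$ be a weighted Laplacian of the graph, and let $\chi$ be the ratio of its largest eigenvalue to its smallest positive eigenvalue. In one \emph{round}, every agent may send a message to each neighbor. Agent $i$ holds differentiable sample losses $l_{i,1},\dots,l_{i,\mathcal C}$, so there are $n=N\mathcal C$ samples in total. The common task is
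\begin{equation}\label{problem}
\underset{x\in\R^d}{\operatorname{minimize}}\quad F(x)=\frac1N\sum_{i\in\mathcal V}f_i(x),\qquad f_i(x)=\frac1{\mathcal C}\sum_{j=1}^{\mathcal C}l_{i,j}(x).
\end{equation}

\begin{assumption}\label{a1}
There are $x^\star\in\R^d$, $0<\mu\le L$ and $0\le\nu\le L$ such that, for all $x,y\in\R^d$,
\begin{enumerate}
\item[a)] $\langle\nabla F(x),x-x^\star\rangle\ge\mu\|x-x^\star\|^2$;
\item[b)] $\frac1n\sum_{i,j}\|\nabla l_{i,j}(x)-\nabla l_{i,j}(y)\|^2\le2L\big(B_F(x,y)+\nu\|x-y\|^2\big)$.
\end{enumerate}
\end{assumption}

Part a) is restricted strong convexity. Integrating it along rays shows that $x^\star$ is the unique minimizer of $F$. Part b) covers the following cases.
\begin{enumerate}
\item[(i)] If every sample is convex and $M$-smooth, as in \cite{stsopro}, then b) holds with $L=M$ and $\nu=0$. This follows from the standard inequality $\|\nabla l(x)-\nabla l(y)\|^2\le2MB_l(x,y)$ \cite{nesterov}.
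\item[(ii)] If every sample $l$ is $M$-smooth and $l+\frac\nu2\|\cdot\|^2$ is convex for some $\nu\in[0,M]$, then b) holds with $L=4M$. Indeed, the same inequality for $l+\frac\nu2\|\cdot\|^2$ gives $\|\nabla l(x)-\nabla l(y)\|^2\le8M(B_l(x,y)+\frac\nu2\|x-y\|^2)+2\nu^2\|x-y\|^2$. Arbitrary $M$-smooth samples qualify with $\nu=M$.
\end{enumerate}

Let $S$ denote the left-hand side of b). Adding b) for $(x,y)$ and for $(y,x)$ gives $S\le L\sqrt S\|x-y\|+2L^2\|x-y\|^2$, and hence
\begin{equation}\label{ms}
\frac1n\sum_{i,j}\|\nabla l_{i,j}(x)-\nabla l_{i,j}(y)\|^2\le4L^2\|x-y\|^2 .
\end{equation}
In particular, $F$ is $2L$-smooth. Throughout the paper,
\[
\lambda=\mu+\nu,\qquad\kappa=L/\mu,\qquad K=L\lambda/\mu^2\in[\kappa,2\kappa^2].
\]

\section{Stochastic Damped Momentum Method}
We start from a centralized iteration and then distribute it. Set
\begin{equation}\label{par}
\alpha=\frac1{6L},\quad\theta=\frac14\sqrt{\frac\lambda L},\quad\eta=\frac{\theta}{2\lambda(1-\theta)},\quad\delta=\frac{\theta\mu}{8\lambda}=\frac1{32\sqrt K},\quad p=\max\Big\{\frac1{\sqrt n},\frac1{\sqrt K}\Big\}.
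\end{equation}
Given $y,w,z\in\R^d$, form the convex combination
\begin{equation}\label{comb}
x=\mathcal X(y,w,z):=\frac{(1-\delta)y+(p-\delta)w+\theta z}{1+p+\theta-2\delta},
\end{equation}
draw an estimate $g$ of $\nabla F(x)$, and update
\begin{equation}\label{step}
y^+=x-\alpha g,\qquad z^+=(1-\theta)z+\theta x-\eta g,\qquad
w^+=\begin{cases}x&\text{with probability }p,\\ w&\text{otherwise.}\end{cases}
\end{equation}
The three sequences are those of Katyusha \cite{katyusha} in its loopless form \cite{loopless}. Here, however, the damping $\theta$ is tuned to $\lambda$ instead of $\mu$, and it can be much larger than the rate $\delta$. This lets us measure progress with the convex function $F+\lambda\|\cdot-x^\star\|^2$, although the algorithm cannot evaluate it. In the analysis, the term $\theta(x-z)$ in the update of $z$ compensates for the unknown part of its gradient.

Each agent $i$ estimates its gradient from a random set $\mathcal G_i\subseteq\{1,\dots,\mathcal C\}$, drawn independently across agents and iterations. We allow two options.

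\emph{Option I} is the estimator used by St-SoPro. The set $\mathcal G_i$ is uniform among the subsets of a fixed size $\mathcal G$, and
\begin{equation}\label{opt1}
g_i(x,w)=\frac1{\mathcal G}\sum_{j\in\mathcal G_i}\nabla l_{i,j}(x).
\end{equation}

\emph{Option II} is a variance-reduced estimator \cite{svrg}. Each index enters $\mathcal G_i$ independently with probability $1/(np)$, and
\begin{equation}\label{opt2}
g_i(x,w)=\nabla f_i(w)+Np\sum_{j\in\mathcal G_i}\big(\nabla l_{i,j}(x)-\nabla l_{i,j}(w)\big).
\end{equation}
The vector $\nabla f_i(w)$ is stored, and it is recomputed only when $w$ is replaced.

Averages are approximated by Chebyshev gossip \cite{scaman}. For each $R\ge1$, a scaled Chebyshev polynomial of degree at most $R$ equals $1$ at zero and has modulus at most $2(\frac{\sqrt\chi-1}{\sqrt\chi+1})^R\le2e^{-2R/\sqrt\chi}$ at the positive eigenvalues of $P$. Hence, for $\rho\in(0,1)$, the agents can apply in $\lceil\frac12\sqrt\chi\ln\frac2\rho\rceil$ rounds a linear map $\mathcal M_\rho$ that acts on each coordinate separately, preserves averages, and satisfies
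\begin{equation}\label{mix}
\|(\mathcal M_\rho\mathbf u)^\perp\|_N\le\rho\|\mathbf u^\perp\|_N .
\end{equation}
Following \cite{mudag,cesar}, we combine this map with gradient tracking, written here with a dual variable $\mathbf q$ of zero average. The result is Algorithm~\ref{alg}. Its shared coin can be generated from a common seed.

\begin{algorithm}[ht]
\caption{St-DaMo}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Use \eqref{par} and $\rho=(50N\kappa)^{-4}$. Every agent $i$ sets $y_i^0=w_i^0=z_i^0=x_{\rm in}$ and $q_i^0=0$.
\FOR{$k=0,1,2,\dots$}
\STATE The agents apply $\mathcal M_\rho$ to the vectors $\mathcal X(y_i^k,w_i^k,z_i^k)$ and obtain $\mathbf x^k$.
\STATE Every agent $i$ draws $\mathcal G_i$ and evaluates $g_i^k=g_i(x_i^k,w_i^k)$ by \eqref{opt1} or \eqref{opt2}.
\STATE The agents compute $\mathbf s^k=\mathcal M_\rho(\mathbf g^k+\mathbf q^k)$.
\STATE Every agent $i$ sets $y_i^{k+1}=x_i^k-\alpha s_i^k$, $\ z_i^{k+1}=(1-\theta)z_i^k+\theta x_i^k-\eta s_i^k$, and $q_i^{k+1}=s_i^k-g_i^k$.
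\STATE A shared coin sets $\mathbf w^{k+1}=\mathbf x^k$ with probability $p$, and $\mathbf w^{k+1}=\mathbf w^k$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
The following variance bound is needed for Option I only.

\begin{assumption}\label{a2}
There is $\sigma\ge0$ such that $\sum_j\|\nabla l_{i,j}(x)-\nabla f_i(x)\|^2\le(\mathcal C-1)\sigma^2$ for all $i$ and $x$.
\end{assumption}

By the variance formula for sampling without replacement, \eqref{opt1} then has variance at most $\tau\sigma^2$, where $\tau=\frac{\mathcal C-\mathcal G}{\mathcal C\mathcal G}$. This is the bound used in \cite{stsopro}. We measure the initial error by
\[
\Delta=7\kappa\|x_{\rm in}-x^\star\|^2+\frac1{NL^2}\sum_{i\in\mathcal V}\|\nabla f_i(x^\star)\|^2 .
\]

\begin{theorem}\label{t1}
Let Assumption~\ref{a1} hold. For Option I, let Assumption~\ref{a2} hold as well and put $\sigma_0^2=\tau\sigma^2$. For Option II, put $\sigma_0=0$. Then, for all $k\ge0$,
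\begin{equation}\label{main}
\E\Big[\frac1N\sum_{i\in\mathcal V}\|y_i^k-x^\star\|^2\Big]\le\Big(1-\frac1{64\sqrt K}\Big)^k\Delta+\frac{32\sigma_0^2}{N\mu^2\sqrt K}.
\end{equation}
In particular, for $\epsilon\in(0,\frac12]$, Option II brings the left-hand side below $\epsilon\Delta$ with
\[
O\Big((n+\sqrt{nK})\ln\frac1\epsilon\Big)\ \text{sample gradients}\qquad\text{and}\qquad O\Big(\sqrt{\chi K}\,\ln(N\kappa)\ln\frac1\epsilon\Big)\ \text{rounds}.
\]
The first count is the expected total over all agents, and each message is one vector in $\R^d$.
\end{theorem}
\begin{proof}
See Appendix~\ref{p1}.
\end{proof}

To compare with \cite[Theorem~1]{stsopro}, take convex $M$-smooth samples, so that $K=\kappa=M/\mu$. That theorem gives a contraction factor $1-\delta_s$ per round. In its notation, its definitions and its parameter condition imply
\[
\delta_s\le\frac{2m_\beta}{\lambda_{\max}(R)},\qquad R\succeq\beta\Big(\frac I2+W\Big),\qquad m_\beta\le\min\Big\{\mu,\frac{\beta\lambda_W}{8\kappa^2}\Big\},\qquad\Gamma\ge2 .
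\]
Thus $\delta_s\le1/(4\kappa^2\chi)$ for all admissible parameters, whereas the first term of \eqref{main} halves every $O(\sqrt{\kappa\chi}\ln(N\kappa))$ rounds. Moreover, the limiting error per agent guaranteed there is $\Gamma\tau\sigma^2/(\delta_s\beta\lambda_{\min}(R))\ge\delta_s\tau\sigma^2/(4\mu^2)$. The limiting error of Option I is $O(\delta\tau\sigma^2/(N\mu^2))$, which gains a factor of order $N$ at equal contraction per iteration. It can be reduced at will by running the method with a larger $L$, and Option II removes it.

The factor $\ln(N\kappa)$ arises because each average is computed accurately before the next iteration starts. It disappears if the agents refine all iterations at once, as in waveform relaxation \cite{waveform}. This takes longer messages and more local gradients.

\begin{theorem}\label{t2}
Let Assumption~\ref{a1} hold and let every $f_i$ be $L$-smooth. For each $k\ge1$, there is a deterministic distributed algorithm that uses at most $3(5k+3)\sqrt\chi$ rounds, messages in $\R^{3kd}$, and $O(k^2)$ gradients of each $f_i$, and whose outputs satisfy
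\[
\frac1N\sum_{i\in\mathcal V}\|\hat x_i-x^\star\|^2\le4\Big(1-\frac1{32\sqrt K}\Big)^k\Delta .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{p2}.
\end{proof}

\section{Lower Bounds}
St-DaMo uses no Hessians, so one may ask whether a second-order method could do better. We show that in the worst case it cannot.

A \emph{query} by agent $i$ specifies $j$ and $x$, and it returns the value and all derivatives of $l_{i,j}$ at $x$. An \emph{algorithm} is defined in every dimension and alternates phases of local queries with rounds of communication. Each agent's queries, messages and output $\hat x_i$ are arbitrary measurable functions of what it has seen and of a shared random seed. The graph and $\mu,\nu,L$ are known, and messages may have any length. Budgets on queries and rounds must be respected whatever answers are received.

\begin{theorem}\label{t3}
There is an absolute constant $c$ with the following property. Fix $0<\mu\le L$, $0\le\nu\le L$, $N\ge2$, $\mathcal C\ge1$, and an algorithm that makes at most $Q<\infty$ queries in total.
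\begin{enumerate}
\item[a)] If $K\ge cn$, then on any network there is an instance for which, with probability at least $3/4$,
\[
\|\hat x_i-x^\star\|^2\ge\tfrac1{32}\exp\big(-cQ/\sqrt{nK}\big)\|x^\star\|^2\qquad\forall i\in\mathcal V.
\]
\item[b)] If $K\ge c$, the network is an unweighted path, and at most $T$ rounds are used, then there is an instance with $L$-smooth samples for which, with probability at least $3/4$,
\[
\|\hat x_i-x^\star\|^2\ge\tfrac1{32}\exp\big(-cT/\sqrt{\chi K}\big)\|x^\star\|^2\qquad\forall i\in\mathcal V.
\]
\end{enumerate}
Both instances are infinitely differentiable, satisfy Assumption~\ref{a1}, and have $0<\Delta\le16\kappa\|x^\star\|^2$ for $x_{\rm in}=0$. Their dimension depends on the budgets and the parameters.
\end{theorem}
\begin{proof}
See Appendix~\ref{p3}.
\end{proof}

Suppose that an algorithm guarantees mean squared error $\epsilon\Delta$ with $\epsilon\le(10^3\kappa)^{-2}$. Then each exponential in Theorem~\ref{t3} is at most $683\kappa\epsilon\le\sqrt\epsilon$. Together with Theorems~\ref{t1} and~\ref{t2}, this shows that the optimal dimension-free costs are
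\[
\Theta\Big(\sqrt{nK}\ln\frac1\epsilon\Big)\ \text{queries if }K\ge cn,\qquad\Theta\Big(\sqrt{\chi K}\ln\frac1\epsilon\Big)\ \text{rounds if }K\ge c .
\]
The first statement concerns the expected number of queries. Part a) extends to it by stopping an algorithm at four times its expected budget and using Markov's inequality. The second statement concerns $L$-smooth local losses; its upper bound holds on every network and its lower bound on paths. For $\nu>L/n$, the instance in a) uses the averaged form of Assumption~\ref{a1}b), and we do not claim that bound for the smaller class in case (ii) of Section~II.

\section{Conclusion}
Under restricted strong convexity, distributed finite-sum problems can be solved exactly at an accelerated linear rate, with neither convexity nor bounded variance. Negative curvature $\nu$ multiplies the optimal query and round complexities by $\sqrt{1+\nu/\mu}$, and Hessians do not reduce them in the worst case. St-DaMo attains the optimal query count with a logarithmic excess in rounds, and its pipelined variant attains the optimal round count. We leave open whether one algorithm can attain both with no logarithmic loss.

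\appendix
\subsection{Proof of Theorem~\ref{t1}}\label{p1}
After a translation, we may assume that $x^\star=0$ and $F(0)=0$. Define
\[
G(x)=F(x)+\lambda\|x\|^2,\qquad V(y,w,z)=G(y)+G(w)+\lambda\|z\|^2 .
\]
Assumption~\ref{a1}b) gives $B_G(x,y)\ge B_F(x,y)+\nu\|x-y\|^2\ge0$, so $G$ is convex. Also, $G$ is $6L$-smooth and $G(x)\ge\lambda\|x\|^2$. Since $\lambda\le2L$, the parameters satisfy
\begin{equation}\label{facts}
\theta^2\le\tfrac18,\qquad\eta\le\theta/\lambda,\qquad3L\alpha^2+\lambda\eta^2\le\tfrac1{12L}+\tfrac1{16L}\le\alpha,\qquad8\delta\le\min\{p,\theta\}.
\end{equation}
The first lemma shows that the centralized iteration contracts $V$.

\begin{lemma}\label{l1}
Consider \eqref{comb}--\eqref{step} with any $p\in[2\delta,1]$. If $\E[g]=\nabla F(x)$ and $\E\|g-\nabla F(x)\|^2\le2LpB_G(w,x)+\varsigma^2$, then
\[
\E[V(y^+,w^+,z^+)]\le(1-\delta)V(y,w,z)+\alpha\varsigma^2 .
\]
\end{lemma}
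\begin{proof}
Write $V$ and $V^+$ for the two values, and let $r=\langle\nabla F(x),x\rangle\ge\mu\|x\|^2$. Since $\langle\nabla G(x),\nabla F(x)\rangle=\|\nabla F(x)\|^2+2\lambda r$ and $r\ge0$, the smoothness of $G$ gives
\[
\E[G(y^+)]\le G(x)-\alpha\|\nabla F(x)\|^2+3L\alpha^2\E\|g\|^2 .
\]
Next, $(1-\theta)z+\theta x=x+(1-\theta)(z-x)$ and $2\lambda\eta(1-\theta)=\theta$. Expanding the square therefore gives
\[
\lambda\E\|z^+\|^2\le\lambda(1-\theta)\|z\|^2+\lambda\theta\|x\|^2-\theta r-\theta\langle\nabla F(x),z-x\rangle+\lambda\eta^2\E\|g\|^2 .
\]
We add these two bounds to $\E[G(w^+)]=pG(x)+(1-p)G(w)$. By \eqref{facts}, the terms in $\E\|g\|^2$ and $\|\nabla F(x)\|^2$ total at most $\alpha\E\|g-\nabla F(x)\|^2\le\frac p3B_G(w,x)+\alpha\varsigma^2$. Using also
\[
\langle\nabla G(x),z-x\rangle=\langle\nabla F(x),z-x\rangle+\lambda\big(\|z\|^2-\|x\|^2-\|z-x\|^2\big),
\]
we obtain
\begin{align}
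\E[V^+]\le{}&(1+p)G(x)-\theta\langle\nabla G(x),z-x\rangle+\tfrac p3B_G(w,x)+(1-p)G(w)\notag\\
&+\lambda\|z\|^2-\theta\lambda\|z-x\|^2-\theta r+\alpha\varsigma^2 .\label{e1}
\end{align}
By \eqref{comb}, $(1-\delta)(y-x)+(p-\delta)(w-x)=-\theta(z-x)$. As $B_G\ge0$ and $p-\delta\ge p/3$, expanding $G(y)$ and $G(w)$ around $x$ yields
\[
(1-\delta)G(y)+(p-\delta)G(w)\ge(1+p-2\delta)G(x)-\theta\langle\nabla G(x),z-x\rangle+\tfrac p3B_G(w,x).
\]
Substituting this into \eqref{e1} gives
\begin{equation}\label{e2}
\E[V^+]\le(1-\delta)V+\alpha\varsigma^2+\big[2\delta G(x)+\delta\lambda\|z\|^2-\theta\lambda\|z-x\|^2-\theta r\big].
\end{equation}
Convexity and $G(0)=0$ imply $G(x)\le\langle\nabla G(x),x\rangle=r+2\lambda\|x\|^2\le3\lambda r/\mu$. In addition, $\|z\|^2\le2\|z-x\|^2+2r/\mu$. The bracket in \eqref{e2} is thus at most $(8\delta\lambda/\mu-\theta)r+(2\delta-\theta)\lambda\|z-x\|^2\le0$.
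\end{proof}

The second lemma collects the properties of the estimators.

\begin{lemma}\label{l2}
For either option, $\hat g=\frac1N\sum_ig_i(x,w)$ satisfies the hypotheses on $g$ in Lemma~\ref{l1} with $\varsigma^2=\sigma_0^2/N$. Moreover, $\E\|g_i(0,0)-\nabla f_i(0)\|^2\le\sigma_0^2$ and, with the same $\mathcal G_i$ in both terms,
\begin{equation}\label{lip}
\E\|g_i(x,w)-g_i(x',w')\|^2\le12N^2L^2\big(\|x-x'\|^2+\|w-w'\|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Both estimators have mean $\nabla f_i(x)$, and \eqref{ms} gives $\frac1{\mathcal C}\sum_j\|\nabla l_{i,j}(x)-\nabla l_{i,j}(x')\|^2\le4NL^2\|x-x'\|^2$. For Option I, the claims follow from independence across agents, Assumption~\ref{a2} and Jensen's inequality. For Option II, $g_i(0,0)=\nabla f_i(0)$, and the variance of $\hat g$ is at most
\[
\frac{p^2}{np}\sum_{i,j}\|\nabla l_{i,j}(w)-\nabla l_{i,j}(x)\|^2\le2LpB_G(w,x).
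\]
The mean of the difference in \eqref{lip} has squared norm at most $4NL^2\|x-x'\|^2$. By \eqref{ms}, its variance is at most $8N^2pL^2(\|x-x'\|^2+\|w-w'\|^2)$.
\end{proof}

We now treat Algorithm~\ref{alg} as a perturbation of the centralized iteration. Condition on the state at the start of iteration $k$ and omit the index $k$. By induction, $\bar q=0$, so that $\bar s=\bar g$. Let $\mathbf g^\star$ stack the vectors $\nabla f_i(0)$, whose average is zero, and let $\mathbf e=\mathbf g-\mathbf g^\star$. Put
\begin{gather*}
v=V(\bar y,\bar w,\bar z)/\lambda,\qquad U=\|\mathbf y^\perp\|_N^2+\|\mathbf w^\perp\|_N^2+\|\mathbf z^\perp\|_N^2,\qquad H=\|\mathbf q+\mathbf g^\star\|_N^2/\lambda^2,\\
\Xi=\E\|\mathbf e\|_N^2/\lambda^2,\qquad\omega=\alpha\sigma_0^2/(N\lambda),\qquad A=10^3N^2\kappa^2 .
\end{gather*}
Note that $1/\delta\le46\kappa\le A/20$ and $\rho\le A^{-2}/4$. Also, $\bar x=\mathcal X(\bar y,\bar w,\bar z)$, both $\|\bar x\|^2$ and $\|\bar w\|^2$ are at most $v$, and $\|\mathbf x^\perp\|_N^2\le\rho^2U$. With $\hat g=\frac1N\sum_ig_i(\bar x,\bar w)$, Lemma~\ref{l2} gives
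\begin{equation}\label{e3}
\E\|\bar g-\hat g\|^2\le24N^2L^2U,\qquad\Xi\le\frac{48N^2L^2(v+U)+2\sigma_0^2}{\lambda^2}\le A(v+U+\omega).
\end{equation}

We first bound the averages, which follow \eqref{step} with $g=\bar g$. Since $G$ is nonnegative and $6L$-smooth, $\|\nabla G\|^2\le12LG$, and so $\sqrt G$ is $\sqrt{3L}$-Lipschitz. By \eqref{facts}, replacing $\hat g$ with $\bar g$ in \eqref{step} changes $\sqrt{V^+}$ by at most $\sqrt\alpha\|\bar g-\hat g\|$. We apply Lemma~\ref{l1} to $\hat g$, and use \eqref{e3} and $(a+b)^2\le(1+\frac\delta4)a^2+\frac5\delta b^2$. This gives
\begin{equation}\label{e4}
\E[v^+]\le(1-\tfrac34\delta)v+2\omega+\frac{20N^2L}{\delta\lambda}U\le(1-\tfrac34\delta)v+2\omega+AU .
\end{equation}

Next, we bound the disagreement. By \eqref{mix}, $\E\|\mathbf s^\perp\|_N^2\le2\rho^2\lambda^2(\Xi+H)$. The convexity of the squared norm gives
\begin{align*}
\|(\mathbf y^+)^\perp\|_N^2&\le2\|\mathbf x^\perp\|_N^2+2\alpha^2\|\mathbf s^\perp\|_N^2,\\
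\|(\mathbf z^+)^\perp\|_N^2&\le(1-\theta)\|\mathbf z^\perp\|_N^2+2\theta\|\mathbf x^\perp\|_N^2+(2\eta^2/\theta)\|\mathbf s^\perp\|_N^2,
\end{align*}
and we have $\E\|(\mathbf w^+)^\perp\|_N^2=(1-p)\|\mathbf w^\perp\|_N^2+p\|\mathbf x^\perp\|_N^2$. Both $2\alpha^2$ and $2\eta^2/\theta$ are at most $\lambda^{-2}$. Furthermore, $\mathbf q^++\mathbf g^\star=\mathbf s-\mathbf e=\mathbf s^\perp-\mathbf e^\perp$. Consequently,
\begin{equation}\label{e5}
\E[U^+]\le(1-8\delta+4\rho^2)U+4\rho^2(\Xi+H),\qquad\E[H^+]\le\tfrac14H+3\Xi .
\end{equation}

Finally, let $\Phi=v+A^2U+A^{-2}H$. From \eqref{e4}, \eqref{e5} and $4\rho^2\le A^{-4}/4$,
\[
\E[\Phi^+]\le(1-\tfrac34\delta)v+(1-8\delta+2/A)A^2U+\tfrac12A^{-2}H+4A^{-2}\Xi+2\omega .
\]
By \eqref{e3}, $4A^{-2}\Xi\le\frac\delta4(v+U+\omega)$. Therefore $\E[\Phi^+]\le(1-\frac\delta2)\Phi+3\omega$, and
\[
\E[\Phi^k]\le(1-\tfrac\delta2)^k\Phi^0+6\omega/\delta .
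\]
We have $\|\mathbf y^k\|_N^2\le\Phi^k$ and $6\omega/\delta=32\sigma_0^2/(N\mu^2\sqrt K)$. Also, $\Phi^0\le\Delta$, because $G(x)\le3L\|x\|^2$, $U^0=0$ and $A\lambda\ge L$. This proves \eqref{main}.

For Option II, $\lceil64\sqrt K\ln\frac1\epsilon\rceil$ iterations suffice. After $n$ initial gradients, each iteration uses $O(\sqrt\chi\ln(N\kappa))$ rounds and, in expectation, $2/p+np\le3\sqrt n+n/\sqrt K$ sample gradients. The stated counts follow.\hfill$\square$

\subsection{Proof of Theorem~\ref{t2}}\label{p2}
Keep $x^\star=0$ and take $p=1$. Write the state as $\xi=(y,w,\theta z)\in\R^{3d}$, and let $\mathcal T_i(\xi)$ be the state produced by \eqref{comb}--\eqref{step} with $g=\nabla f_i(x)$. Starting from $y=w=z=x_{\rm in}$, the recursion $\xi^{r+1}=\frac1N\sum_i\mathcal T_i(\xi^r)$ is the centralized iteration with exact gradients. Since $\|\xi\|^2\le V/\lambda$, Lemma~\ref{l1} gives
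\begin{equation}\label{traj}
\|\xi^r\|^2\le(1-\delta)^r\Delta .
\end{equation}
The denominator in \eqref{comb} is at least $2$, so $x$ is $1$-Lipschitz in $\xi$. As $\theta^2\le\frac18$ and $\theta\eta\le\frac1{16L}$, the three blocks of $\mathcal T_i$ have Lipschitz constants at most $\frac76$, $1$ and $\frac{19}{16}$. Thus $\mathcal T_i$ is $2$-Lipschitz. Also, $\|\mathcal T_i(0)\|\le\|\nabla f_i(0)\|/L$.

For a tentative trajectory $X=(\xi_1,\dots,\xi_k)$, define
\[
|X|^2=\sum_{r=1}^k16^{-2r}\|\xi_r\|^2,\qquad\mathcal R_i(X)=\big(\mathcal T_i(\xi^0),\mathcal T_i(\xi_1),\dots,\mathcal T_i(\xi_{k-1})\big).
\]
The map $\mathcal R_i$ is $\frac18$-Lipschitz in this norm, and $X^\circ=(\xi^1,\dots,\xi^k)$ is a fixed point of $\frac1N\sum_i\mathcal R_i$. Every agent starts from $X_i=(\xi^0,\dots,\xi^0)$ and $Y_i=0$. With $\mathcal R(\mathbf X)$ stacking the $\mathcal R_i(X_i)$, the agents repeat $5k+3$ times
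\[
\mathbf X^+=\mathcal M_{1/4}\big(\mathcal R(\mathbf X)+\mathbf Y\big),\qquad\mathbf Y^+=\mathbf X^+-\mathcal R(\mathbf X).
\]
Each repetition takes at most $3\sqrt\chi$ rounds and $k$ gradients of each $f_i$, and it preserves $\bar Y=0$. Agent $i$ outputs the $y$-part of the last block of $X_i$.

Let $a_i=X_i-X^\circ$, $b_i=Y_i+\mathcal R_i(X^\circ)-X^\circ$ and $e_i=\mathcal R_i(X_i)-\mathcal R_i(X^\circ)$. Then $\bar b=0$, $\mathbf a^+=\mathcal M_{1/4}(\mathbf e+\mathbf b)$ and $\mathbf b^+=\mathbf a^+-\mathbf e$. Writing $|\mathbf a|^2=\frac1N\sum_i|a_i|^2$, we get from \eqref{mix}
\[
|\mathbf a^+|\le\tfrac18|\mathbf a|+\tfrac14|\mathbf b|,\qquad|\mathbf b^+|\le|\mathbf a^+|+\tfrac18|\mathbf a| .
\]
Hence $|\mathbf a|+|\mathbf b|$ is at least halved by each repetition. Initially, \eqref{traj} and the bounds on $\mathcal T_i$ give $|\mathbf a|\le2\sqrt\Delta$ and $|\mathbf b|\le4\sqrt\Delta$. At the end, the root mean square distance of the last blocks from $\xi^k$ is therefore at most $16^k2^{-5k-3}\cdot6\sqrt\Delta\le2^{-k}\sqrt\Delta$. Combining this with \eqref{traj} proves the theorem.\hfill$\square$

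\subsection{Proof of Theorem~\ref{t3}}\label{p3}
We construct a function whose coordinates must be discovered one at a time, hide these coordinates by a random rotation, and split the function among the samples or the agents. Quadratic chains go back to \cite{nesterov}, and the nonconvex potential below is modeled on \cite{carmon,hinder}. Random rotations are used as in \cite{woodworth,carmon}, and the split along a path follows \cite{scaman}. The first lemma supplies the restricted convexity estimate. Its proof is a weighted discrete form of the Modica--Mortola argument for phase transitions.

\begin{lemma}\label{l3}
There is an absolute constant $c_1\ge1$ with the following property. Let $0\le a\le b$ and $\Lambda:=\sqrt{b(a+\mu)}/\mu\ge2c_1$. Then there are $\gamma\in[1-c_1/\Lambda,1)$ and $\beta\in(0,1]$ such that, for every $m\ge1$, some function on $\R^m$ of the form
\[
\phi(v)=\mu\|v\|^2+\sum_{r=1}^m\Big[\frac b2(v_r-\beta v_{r-1})^2+\omega_r(v_r)\Big],\qquad v_0:=1,
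\]
satisfies $\langle\nabla\phi(v),v-v^\star\rangle\ge2\mu\|v-v^\star\|^2$ for all $v$, where $v_r^\star=\gamma^r$. Each $\omega_r$ is infinitely differentiable, $\omega_r(0)=\omega_r'(0)=0$, $-a\le\omega_r''\le b$, and $\omega_r''\ge0$ near $\gamma^r$.
\end{lemma}
\begin{proof}
Suppose first that $a<40\mu$. Take $\beta=1$, and let $\gamma\in(0,1)$ solve $b(1-\gamma)^2=2\mu\gamma$. Put $\omega_m(t)=\frac b2(1-\gamma)t^2$ and $\omega_r=0$ for $r<m$. Then $\phi$ is $2\mu$-strongly convex, $\nabla\phi(v^\star)=0$, and $1-\gamma\le\sqrt{2\mu/b}\le10/\Lambda$.

Now suppose that $a\ge40\mu$. Define
\[
h(t)=\frac{1-t}{\sqrt{1+(1-t)^2}},\qquad\Psi(t)=\int_1^tu\,h(u)^2du,\qquad S(t)=\int_0^tu\,|h(u)|\,du .
\]
Then $t\Psi'(t)=S'(t)^2$. Since $|h|\le1$ and $|th'(t)|\le\sqrt2$, we have $|\Psi''|\le4$, and $S'$ is $3$-Lipschitz. The ratio $S(t)/t^2$ is positive and continuous for $t\neq0$, with positive limits at $0$ and $\pm\infty$. So $S(t)\ge c_0t^2$ for an absolute constant $c_0\in(0,1]$. Put $a'=a/5$, $c_1=13/c_0$, and
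\[
\beta=\gamma=1-\frac{4\mu}{c_0\sqrt{a'b}},\qquad\omega_r(u)=a'\gamma^{2r}\Psi(1-u/\gamma^r)-\mu u^2 .
\]
As $a'\ge(a+\mu)/10$, we have $1-\gamma\le c_1/\Lambda$. Moreover, $\omega_r(0)=\omega_r'(0)=0$, $|\omega_r''|\le4a'+2\mu\le a$, and $\omega_r''(\gamma^r)=a'/2-2\mu>0$.

Let $t_r=1-v_r/\gamma^r$, so that $t_0=0$, and let $s_r=t_r-t_{r-1}$. Then $\phi(v)=\sum_r\gamma^{2r}[\frac b2s_r^2+a'\Psi(t_r)]$ and $\|v-v^\star\|^2=\sum_r\gamma^{2r}t_r^2$. From $S(t_r)-S(t_{r-1})\le S'(t_r)s_r+\frac32s_r^2$ and $a'\le b$, we get
\[
\sqrt{a'b}\,\big(S(t_r)-S(t_{r-1})\big)\le2\big(bs_r^2+a'S'(t_r)^2\big).
\]
Summation by parts now gives
\begin{align*}
\langle\nabla\phi(v),v-v^\star\rangle&=\sum_r\gamma^{2r}\big(bs_r^2+a'S'(t_r)^2\big)\ge\frac{\sqrt{a'b}}2(1-\gamma^2)\sum_r\gamma^{2r}S(t_r)\\
&\ge\frac{c_0\sqrt{a'b}}2(1-\gamma)\|v-v^\star\|^2=2\mu\|v-v^\star\|^2 .\qedhere
\end{align*}
\end{proof}

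\emph{1) Parameters.} Take $c=(128c_1)^2$. Since $2\kappa^2\ge K\ge c$, we have $\mu\le L/64$. We use $J$ copies of the chain, with
\begin{align*}
\text{a)}\quad&J=n,\quad a=\tfrac1{64}\min\{\nu,\sqrt{L\nu/n}\},\quad b=\tfrac1{64}\max\{L/n,\sqrt{L\nu/n}\},\quad\bar r=Q;\\
\text{b)}\quad&J=1,\quad a=\nu/64,\quad b=L/64,\quad\bar r=T+1 .
\end{align*}
In both cases, $a\le b\le L/(64\sqrt J)$ and $\Lambda\ge\frac1{64}\sqrt{K/J}\ge2c_1$. So Lemma~\ref{l3} applies, with $\gamma\ge\frac12$ and $\gamma\ge e^{-2c_1/\Lambda}$. Fix $m>\bar r$ such that $\gamma^{2(m-\bar r)}\le\frac12$.

Let $u_{j,r}\in\R^d$, for $j\le J$ and $r\le m$, be orthonormal. We call the functions
\[
\tfrac b2(\langle u_{j,1},x\rangle-\beta)^2\qquad\text{and}\qquad\tfrac b2\langle u_{j,r}-\beta u_{j,r-1},x\rangle^2\quad(r\ge2)
\]
the \emph{links} of chain $j$, and the functions $\omega_r(\langle u_{j,r},x\rangle)$ its \emph{potentials}. Let $F_0$ be $\mu\|x\|^2$ plus all links and potentials. By Lemma~\ref{l3}, $F_0$ satisfies Assumption~\ref{a1}a) with constant $2\mu$ at $x^\star=\sum_{j,r}\gamma^ru_{j,r}$.

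\emph{2) Masking.} Apart from the first links, each link or potential has the form $\psi(t)$, where $t=\langle e,x\rangle$, $\|e\|\le2$, $\psi(0)=\psi'(0)=0$ and $|\psi''|\le b$. Fix an infinitely differentiable $\zeta:\R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Put $[x]=\sqrt{1+\|x\|^2}$. For a small $\iota>0$, replace each such term by $\psi Z$, where
\[
Z(x)=\zeta\Big(\iota\ln\frac{|t|}{\iota[x]}\Big),
\]
and $Z=0$ at $t=0$. Then $Z=1$ if $|t|\ge\iota[x]$, and $Z=0$ if $|t|\le\iota'[x]$, where $\iota'=\iota\exp(-1/\iota)$.

Below, implied constants and the required smallness of $\iota$ do not depend on $x$, $d$ or the vectors $u_{j,r}$. Since $|t|\le2[x]$, the gradient and Hessian of $\ln(|t|/[x])$ have norms at most $4/|t|$ and $8/t^2$. Hence $\nabla Z=O(\iota/|t|)$ and $\nabla^2Z=O(\iota/t^2)$. With $|\psi|\le bt^2/2$ and $|\psi'|\le b|t|$, this gives
\begin{equation}\label{mask}
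\nabla(\psi Z)=\psi'(t)e+O(\iota[x]),\qquad\nabla^2(\psi Z)=Z\psi''(t)ee^T+O(\iota).
\end{equation}
From now on, links and potentials refer to the masked terms, with the first links unchanged. Let $F$ be $\mu\|x\|^2$ plus their sum.

We check Assumption~\ref{a1}a) for small $\iota$. At $x^\star$, each masked term either has $t=0$, in which case its gradient vanishes with and without the mask, or has $Z=1$ nearby. So $\nabla F(x^\star)=\nabla F_0(x^\star)=0$. On a ball around $x^\star$ whose radius depends only on the functions $\omega_r$, all $\omega_r''(\langle u_{j,r},x\rangle)$ are nonnegative. There, \eqref{mask} gives $\nabla^2F\succeq\mu I$, which implies a). Outside that ball, $[x]=O(\|x-x^\star\|)$, so \eqref{mask} gives $\langle\nabla F(x),x-x^\star\rangle\ge(2\mu-O(\iota))\|x-x^\star\|^2$. This implies a) as well.

\emph{3) The samples.} Every sample contains $\mu\|x\|^2$ and all the potentials. The links are assigned as follows, so that the samples average to $F$.

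In case a), number the samples $l_1,\dots,l_n$, and give $l_j$ all links of chain $j$ with weight $n$. By \eqref{mask}, for small $\iota$,
\[
\nabla^2l_j=E_j+nH_j,\qquad(\mu-a)I\preceq E_j\preceq(3\mu+b)I,\qquad0\preceq H_j\preceq4b\,\Pi_j,
\]
where $\Pi_j$ projects onto the span of $u_{j,1},\dots,u_{j,m}$. If $\nu\le L/n$, then $-aI\preceq\nabla^2l_j\preceq\frac L4I$, and Assumption~\ref{a1}b) follows from case (ii) of Section~II and $a\le\nu$. If $\nu>L/n$, then $nb^2=L\nu/64^2$, and every unit vector $u$ satisfies
\[
\frac1n\sum_j\|\nabla^2l_j\,u\|^2\le2(3\mu+b)^2+32nb^2\le36(\mu^2+nb^2)\le L\lambda .
\]
By integration along a segment, the left-hand side of Assumption~\ref{a1}b) is at most $L\lambda\|x-y\|^2$. The right-hand side is at least this large, because $\nabla^2F\succeq(\mu-\nu)I$.

In case b), let $\mathcal S_r$ consist of the first $\lceil N/4\rceil$ agents of the path for odd $r$, and of the last $\lceil N/4\rceil$ agents for even $r$. Give link $r$, with weight $N/\lceil N/4\rceil\le4$, to all samples of the agents in $\mathcal S_r$. Links of equal parity have orthogonal directions of squared norm at most $2$. So all sample Hessians lie between $-aI$ and $(3\mu+9b)I\preceq\frac L4I$, and case (ii) applies again. The path has $\chi=\cot^2\frac\pi{2N}\le N^2$. The distance $D$ between $\mathcal S_1$ and $\mathcal S_2$ thus satisfies $D\ge(N-1)/2\ge\sqrt\chi/4$.

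In both cases, $\|x^\star\|\ge\sqrt J/2$, and only the first links have a nonzero gradient at $0$. Hence every sample gradient at $0$ has norm at most $L\|x^\star\|$. By \eqref{ms}, $\frac1N\sum_i\|\nabla f_i(x^\star)\|^2\le9L^2\|x^\star\|^2$, so $\Delta\le16\kappa\|x^\star\|^2$.

\emph{4) What the algorithm can learn.} Draw the orthonormal family uniformly at random, independently of the seed. Say that $x$ \emph{avoids} $u$ if $|\langle u,x\rangle|<\iota'[x]/2$. A masked term vanishes near $x$ if $x$ avoids all the vectors $u_{j,r}$ in that term. We define a simulated run in which some of these vectors are \emph{hidden} from each query and output.

In case a), put all queries in one sequence consistent with the phases. Initially, all vectors are hidden. After the point of the $r$th query to $l_j$ is chosen, reveal $u_{j,r}$. Then answer the query with all terms that contain a still hidden vector deleted. Every deleted term is masked and contains only vectors that were hidden when the point was chosen. So the answer is correct if the point avoids those vectors.

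In case b), omit the index $j$ and number the phases $t=0,\dots,T$. Let $d_r(i)=\min\{D,\operatorname{dist}(i,\mathcal S_r)\}$. The sequence $(r-1)D+d_r(i)$, $r\ge1$, is nondecreasing. Let $r(i,t)$ be the number of its entries that are at most $t$. From agent $i$ in phase $t$, hide the vectors $u_r$ with $r>r(i,t)$, and delete from its answers all terms that contain them. If $i'$ equals or neighbors $i$, then $r(i',t-1)\le r(i,t)$. By induction, all that agent $i$ has seen by phase $t$ is determined by the seed and $u_1,\dots,u_{r(i,t)}$.

In this case, agent $i$ does not hold link $r(i,t)+1$. Indeed, if $i\in\mathcal S_1$, then the first entry of its sequence is $0$. If $i\in\mathcal S_{r+1}$ with $r\ge1$, then entries $r$ and $r+1$ both equal $rD$. Hence every deleted term is masked and contains only hidden vectors, and the answer is again correct if the point avoids them.

In either simulation, consider a query point or an output $x$, and condition on the seed and on the vectors not hidden from it. Then $x$ is fixed, and each hidden vector is uniform on the unit sphere of a subspace of dimension at least $d-Jm$. By Chebyshev's inequality, $x$ fails to avoid that vector with probability at most $4/(\iota'^2(d-Jm))$. There are at most $N(Q+1)Jm$ pairs to consider. For large $d$, with probability at least $3/4$, all queries and outputs therefore avoid their hidden vectors. On this event, the simulated and true runs coincide. By Fubini's theorem, we can fix a family for which the event has probability at least $3/4$ over the seed.

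\emph{5) The error.} On this event, an output $\hat x_i$ avoids $u_{j,r}$ for all $r>r_j$, where $r_j\le\bar r$. Here $\sum_jr_j\le Q$ in case a), and $r_1=r(i,T)\le1+T/D$ in case b). If $\|\hat x_i\|>2\|x^\star\|$, the claimed bounds are immediate. Otherwise, for small $\iota$, every avoided coordinate of $\hat x_i$ has modulus at most $\gamma^m/2$. By the choice of $m$,
\[
\|\hat x_i-x^\star\|^2\ge\frac14\sum_{j=1}^J\sum_{r=r_j+1}^m\gamma^{2r}\ge\frac{\|x^\star\|^2}8\cdot\frac1J\sum_{j=1}^J\gamma^{2r_j}.
\]
In case a), Jensen's inequality bounds the last average below by $\gamma^{2Q/n}\ge\exp(-256c_1Q/\sqrt{nK})$. In case b), it is at least $\frac14\gamma^{2T/D}\ge\frac14\exp(-1024c_1T/\sqrt{\chi K})$. Since $c\ge1024c_1$, both claims follow.\hfill$\square$

\end{document}
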